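# Exploration at the Cost of a Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for exploration without resets charge a global price, the horizon or the diameter, for every neighborhood that must be learned. We show that local prices suffice. In a communicating Markov decision process with local models, our first algorithm finishes exploring in the time of one traveling-salesman tour, up to a logarithm. Its policies are near-optimal from every state, with an error that does not grow with the horizon. For finite MDPs, our second algorithm has $\sqrt K$ regret over $K$ steps, and neither the diameter nor the bias span appears in any term of the bound. A noisy maze of any shape can therefore be learned in time nearly linear in its size, where earlier bounds can be quadratic. The leading term of the regret is optimal up to logarithms when actions have boundedly many outcomes.

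## 1 Introduction, Motivation, and Background

Kakade, Kearns and Langford [7] extended the $E^3$ algorithm [8] to Markov decision processes (MDPs) in which nearby experience predicts the dynamics. Suppose $N$ neighborhoods cover the space and $m$ samples give a local model of accuracy $\alpha$. Their algorithm, metric-$E^3$, takes about $TmN/\epsilon$ actions and returns a $T$-step policy with error about $\epsilon+\alpha T$. The number of states has disappeared, but the size of the world returns through $T$. To navigate a world of diameter $D$ we need $T\ge D$. Every sample is then charged a journey across the world, and every local model must be accurate to within $1/D$.

Later work on regret has the same feature. With $S$ states, $A$ actions and $K$ steps, the minimax regret is of order $\sqrt{DSAK}$, and $D$ can be replaced by the span of the optimal bias function [6, 18, 2]. Several bounds use local quantities, but each keeps a global one. The bounds through bias variances [13] and local diameters [3] retain a term $D\sqrt K$. The variance-optimal bounds of [17] retain an additive term of at least the span times $SA$. The sample collection method of [14] pays $D$ per sample.

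Consider a winding maze with $S$ cells and slightly unreliable moves. Both the diameter and the span can be of order $S$, and then all these bounds are vacuous for the first $S^2$ steps. A deterministic maze, in contrast, can be mapped in linear time. Does a little noise really make exploration quadratic?

We show that it does not. Two local quantities matter: the time $\tau_x$ needed to correct an unlucky outcome of the state-action pair $x$, and the time $\rho_x$ needed to undo $x$. With local models, exploration costs one tour of the pairs to be sampled, and the error is $O(\alpha\sup_x\tau_x)$ for all horizons at once. In finite MDPs with at most $\Gamma$ outcomes per action, we obtain regret
$$\tilde O\Big(\sqrt{\Gamma K\textstyle\sum_x\tau_x^2}\;+\;\Gamma\textstyle\sum_x\tau_x^2\rho_x\Big).$$
In the maze this is $\tilde O(\sqrt{SAK})$, the rate of a bandit problem with no travel at all.

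There are two main ideas. First, the *optimal* value functions of an approximate model vary little across the outcomes of any one action, so errors of the model do not compound. Second, a planned occupancy measure can be executed as an Euler tour, with noise repaired locally. This avoids the global cost that optimistic algorithms are charged at each change of policy.

Several tools are borrowed. The quantity $\tau_x$ is a version of the local diameter of [3]. Moving to the nearest unknown place is the greedy mapping rule for deterministic graphs [15], and we analyze it by the nearest-neighbor argument of [10]. The Euler tour construction is Hierholzer's [5]. Planning in epochs with a logarithmic barrier comes from contextual bandits [12, 4].

## 2 Definitions and Assumptions

The agent follows one trajectory, without resets. There are $A$ actions, and the state space may be continuous; all sets, functions and policies are taken to be measurable. A *pair* $x=(s,a)$ has next-state law $P_x$ and a reward in $[0,1]$ with mean $r(x)$. Let $Y_x$ be its set of possible outcomes, so $P_x(Y_x)=1$. In a finite MDP, $Y_x$ is the support of $P_x$. A pair *can follow* $x$ if its state lies in $Y_x$.

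For a bounded function $u$ on states, $P_xu$ is its mean under $P_x$, and
$$\mathrm{osc}_x\,u=\sup_{y,y'\in Y_x}|u(y)-u(y')|.$$
Let $V_T(\pi,s)$ be the expected average reward of $\pi$ over $T$ steps from $s$, and let $V_T^*(s)$ be its optimum.

The metric enters only through a reflexive, symmetric relation that says which pairs are *close*. As in [7], no triangle inequality is needed. We assume that the pairs are divided into finitely many *blocks* and that closeness depends only on the blocks. In a finite MDP, blocks can be single pairs. In a compact metric space, one can take blocks of small diameter and call two pairs close when they share a block. Let $N$ be the largest size of a set of pairs no two of which are close. This is at most the size of the largest minimal cover, the quantity used in [7].

**Local Modeling Assumption.** For any pair $x$, given $m\ge1$ transitions from pairs close to $x$, a procedure *Model* returns a law $\hat P_x$ and a number $\hat r(x)\in[0,1]$ with $\|\hat P_x-P_x\|_1\le\alpha$ and $|\hat r(x)-r(x)|\le\alpha$.

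Under continuous noise an agent cannot reach a given state exactly, so we measure travel more loosely. A policy with a randomized stopping rule *imitates* $x$ if it almost surely executes some pair in the block of $x$, and the state at which it stops has law $P_x$. Let $H(s,x)$ be the infimum of the expected number of actions needed to imitate $x$ from $s$. In a finite MDP with single-pair blocks, $H(s,x)$ is one plus the least expected time to reach the state of $x$.

**Communication Assumption.** The diameter $D=\sup_{s,x}H(s,x)$ is finite.

Now define
$$J(x,x')=\sup_{y\in Y_x}H(y,x'),\qquad \kappa(x,x')=J(x,x')+J(x',x).$$
Imitations can be concatenated, so $J$ and the round-trip distance $\kappa$ obey the triangle inequality. Our local quantities are
$$\tau_x=\sup\{J(x,x'):x'\text{ can follow }x\},\qquad \rho_x=J(x,x).$$
Both lie in $[1,D]$. Put $\tau=\sup_x\tau_x$. Every deterministic MDP has $\tau=1$, however hard its moves are to undo.

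A *tour* of a list of pairs is a cyclic ordering of the list. Its length is the sum of $\kappa$ over consecutive entries. A list is *admissible* if each entry has fewer than $m$ close predecessors. Let $W$ be the supremum, over admissible lists, of the length of a shortest tour.

### 2.1 Two Examples

Take any connected grid maze. A move succeeds with probability at least $2/3$, and otherwise leaves the agent in its cell or an adjacent one. Heading for a target reduces the distance to it by at least $1/3$ per step on average. Hence $\tau\le7$ and $\rho_x\le4$, whatever the size and shape of the maze.

For a continuous example, take a two-dimensional torus of side $n$ with dynamics $s'=s+a+f(s)+\xi$. Here $a\in\{-3,\dots,3\}^2$, the unknown wind satisfies $\|f\|_\infty\le1$, and $\xi$ is uniform on the unit square centered at $0$. Suppose wind and reward vary by at most $\alpha/10$ on tiles of side $\lambda\ge1$. Let a block be a tile together with an action. Averaging $\tilde O(\alpha^{-2})$ observations gives a local model with high probability.

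An informed agent can approach any point at constant speed. Once near, it has four actions whose outcomes together cover a given unit square, so it can produce the uniform law on that square by rejection sampling. Thus $\tau=O(1)$, and Lemma 4.8 gives $W=O(\lambda mN)$. Our algorithm needs $\alpha$ only of order $\epsilon$, whereas the bound of [7] with $T\ge n$ needs $\alpha$ of order $\epsilon/n$.

## 3 Tour-$E^3$ and Euler-$E^3$

An inaccurate model may put a little probability on a distant paradise or trap. We remove such errors by trimming. If $\hat Q$ is the quantile function of $u$ under $\hat P_x$, set
$$B_xu=\frac1{1-\alpha}\int_{\alpha/2}^{1-\alpha/2}\hat Q(p)\,dp.$$

More generally, call a map $B_x$ an *$e$-backup* if it is monotone, commutes with adding constants, is continuous under bounded pointwise convergence, and satisfies
$$|B_xu-P_xu|\le e\cdot\mathrm{osc}_x\,u.$$
Lemma 4.4 shows that the trimmed mean is an $\alpha$-backup. If $\hat P_x$ is supported in $Y_x$, the plain mean $\hat P_xu$ is already an $e$-backup for $e=\|\hat P_x-P_x\|_1$.

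Both algorithms travel by the following routine.

**Procedure Go($U$)**
Input: a nonempty union of blocks $U$, and backups for the pairs outside $U$

1. Let $F$ be the set of states that have a pair in $U$.
2. Set $w_0=0$. Let $w_{n+1}=0$ on $F$, and $w_{n+1}(s)=1+\min_aB_{(s,a)}w_n$ elsewhere. Let $w=\lim_n w_n$.
3. Take an action minimizing $B_{(s,a)}w$ until the state is in $F$.

The first algorithm keeps a record of selected transitions. A pair becomes *known* once $m$ recorded pairs are close to it. Its model is fixed at that moment.

**Algorithm Tour-$E^3$**
Input: the closeness relation, *Model*, $m$, $\alpha$
Output: a policy $\pi_T$ for every horizon $T$

1. Let $U$ be the set of unknown pairs. If it is empty, go to Step 3.
2. Run Go($U$), execute an unknown pair, record that transition, and return to Step 1.
3. Set $\hat V_0=0$ and $\hat V_n(s)=\max_a\{\hat r(s,a)+B_{(s,a)}\hat V_{n-1}\}$. With $n$ steps remaining, $\pi_T$ takes a maximizing action.

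For $\sqrt K$ regret we must concentrate on promising pairs. Consider a finite MDP with single-pair blocks and $|Y_x|\le\Gamma$. A distribution $\mu$ on pairs is *stationary* for a model $\hat P$ if $\sum_a\mu(y,a)=\sum_x\mu(x)\hat P_x(y)$ for every state $y$.

We would like to execute each $x$ about $k\mu(x)$ times, for a given $k$. Running the policy defined by $\mu$ need not achieve this, since it may mix slowly and drift away under small model errors. We fix the outcome counts in advance instead.

Form a network with flow $k\mu(x)$ from $s$ to $x=(s,a)$, and flow $k\mu(x)\hat P_x(y)$ from $x$ to $y$. This is a circulation. Every circulation can be turned into an integer one by rounding each arc up or down [11]. Call the rounded flows $q(x)$ and $q(x,y)$. Give each pair $x$ a *deck* of $q(x)$ cards, of which $q(x,y)$ name the state $y$.

**Procedure Play($\mu,\hat P,k$)**

1. If all decks are empty, stop. Otherwise use Go to reach a state that has a pair with a nonempty deck.
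2. While the current state has such a pair $x$, execute it and observe the outcome $y$.
   - If the deck of $x$ holds a card $y$, discard that card.
   - Otherwise choose a *substitute* $y'$ whose share of the remaining deck is positive and at least $q(x,y')/q(x)$. Discard a card $y'$ and use Go to reach $y'$. We call this a *repair*.
3. Return to Step 1.

The second algorithm is given $K$ and upper bounds on $\Gamma$ and the $\tau_x$. For it, we let these symbols denote the bounds. Put
$$\iota=\ln(3SAK),\qquad \Lambda=2\Gamma+6\iota,\qquad v=\sum_x\tau_x^2,$$
$$m_x=\lceil225\Lambda\tau_x^2\rceil,\qquad \epsilon_j=2^{-j},\qquad K_j=3600\,\Lambda v/\epsilon_j^2.$$

**Algorithm Euler-$E^3$**

1. Run Steps 1 and 2 of Tour-$E^3$, calling $x$ known once it has been recorded $m_x$ times. Its backup is the empirical mean over its first $m_x$ outcomes. All later calls to Go use these backups. Set $n(x)=m_x$.
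2. For phases $j=0,1,\dots$, ending with the first $j$ such that $K_j\ge2K$:
   - Let $\hat P_x$ and $\hat r(x)$ be the empirical estimates from the first $n(x)$ executions of $x$. Set $e(x)=\sqrt{\Lambda/n(x)}$, $b(x)=\tau_xe(x)$ and $\tilde r=\hat r-5b$.
   - Among distributions stationary for $\hat P$, let $\mu$ maximize
   $$\mu\cdot\tilde r+\frac{\epsilon_j}{v}\sum_x\tau_x^2\ln\mu(x).$$
   - Run Play($\mu,\hat P,K_j$), and set $n(x)=\max\{m_x,q(x)\}$.

If inaccurate estimates make some step undefined, the agent acts arbitrarily from then on.

## 4 Tour-$E^3$ and Euler-$E^3$ Analysis

We begin with the three results. In them:

1. $m$, $\alpha$ and $N$ describe the local models.
2. $\tau_x$ and $\rho_x$ are the times to correct and to undo a pair.
3. $W$ is the worst-case tour length.
4. The regret is $Kg^*-\mathbb E\sum_{t\le K}r_t$, where $g^*$ is the optimal long-run average reward.
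5. $c$ and $C$ are positive absolute constants.

**Theorem 4.1** *(Horizon-Free Exploration) Suppose $\alpha\tau\le1/8$. Tour-$E^3$ halts after at most $1+2W\ln(mN)$ actions in expectation. For every horizon $T$ and every state $s$,*
$$V_T(\pi_T,s)\ge V_T^*(s)-8\alpha\tau.$$

Lemma 4.8 shows that $W\le8\lambda mN$ when local round trips take time at most $\lambda$. For fixed $\lambda$, the cost per sample is then logarithmic.

**Theorem 4.2** *(Diameter-Free Regret) In every finite communicating MDP, the regret of Euler-$E^3$ is at most*
$$C\Big(\sqrt{\Lambda K\textstyle\sum_x\tau_x^2}\;+\;\Lambda\iota^2\textstyle\sum_x\tau_x^2\rho_x\Big).$$

**Theorem 4.3** *(Lower Bound) Let $\ell\ge8$, $A\ge2$ and $d\ge1$ be integers with $A^d\ge C$. Let $K\ge Cd\ell^3A^d$ be a multiple of $d$, and put $\bar\tau=3\ell d$. For every algorithm there is an MDP with $\ell A^d\le SA\le2\ell A^d$, $\Gamma=2$ and $\tau_x,\rho_x\le\bar\tau$ on which its regret is at least $c\,\bar\tau\sqrt{SAK/d}$.*

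Since $d\le\log_2(SA)$, this matches the leading term of Theorem 4.2, for the common bound $\bar\tau$, up to logarithms.

The proofs rest on six lemmas.

**Lemma 4.4** *(Trimming) The trimmed mean is an $\alpha$-backup.*

**Proof.** Quantile functions are monotone in $u$ and commute with adding constants. They converge almost everywhere when $u$ converges pointwise. This gives the first three properties.

Let $Q$ be the quantile function of $u$ under $P_x$. The two distribution functions differ by at most $\alpha/2$, so $Q(p-\alpha/2)\le\hat Q(p)\le Q(p+\alpha/2)$. Hence $B_xu$ lies between the averages of $Q$ over $(0,1-\alpha)$ and over $(\alpha,1)$. Each of these is within $\alpha\,\mathrm{osc}_x\,u$ of the average over $(0,1)$, which is $P_xu$. ∎

The next lemma replaces the usual Simulation Lemma. The error of a backup is bounded by an oscillation, and the oscillation is in turn bounded by the error.

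**Lemma 4.5** *(Local Variation) Let $u$ be bounded, let $\beta>0$, and let $0\le e_x\le1/(8\tau_x)$. Put $\theta_x=\beta+e_x\,\mathrm{osc}_x\,u$. Suppose that:*

*(a) $u(s)\ge P_xu-\theta_x$ for every pair $x=(s,a)$;*

*(b) every state $s$ has a pair $x$ such that either $u(s)\le P_xu+\theta_x$, or $u\ge u(s)$ on all states occurring in the block of $x$.*

*Then $\theta_x\le4\beta/3$ and $\mathrm{osc}_x\,u\le3\beta\tau_x$ for every $x$. With single-pair blocks, (b) is automatic.*

**Proof.** Let $\theta=\sup_x\theta_x$, which is finite. By (a), $u(s_t)-\theta t$ is a supermartingale under every policy.

Fix $y,y'\in Y_x$, and let $x'$ be the pair given by (b) at $y'$. Starting from $y$, imitate $x'$. This takes expected time at most $\tau_x$, up to an arbitrarily small amount. In the first case of (b), optional stopping at the end of the imitation gives
$$u(y)\ge P_{x'}u-\theta\tau_x\ge u(y')-\theta(\tau_x+1).$$
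In the second case, stop just before a pair in the block of $x'$ is first executed. This gives $u(y)\ge u(y')-\theta\tau_x$.

Thus $\mathrm{osc}_x\,u\le2\theta\tau_x$ for all $x$. It follows that $\theta\le\beta+\theta/4$, which yields both claims. ∎

**Lemma 4.6** *(Navigation) Suppose every pair $x\notin U$ has an $e_x$-backup with $e_x\tau_x\le1/8$. Then $w$ is bounded and is a fixed point of its recursion. For every $s$ and every $x\in U$, Go($U$) started at $s$ takes at most $2(H(s,x)-1)$ actions in expectation.*

**Proof.** Induction gives $w_{n-1}\le w_n\le w_{n-1}+1$. So for $s\notin F$,
$$\min_aB_{(s,a)}w_n\le w_n(s)\le1+\min_aB_{(s,a)}w_n.$$
Apply Lemma 4.5 to $u=-w_n$, with $\beta=1$ and with $e_x=0$ at states of $F$. Off $F$, the display gives (a) and (b). On $F$, both hold because $w_n\ge0$, $w_n$ vanishes on $F$, and $U$ is a union of blocks.

Hence $w_n(s_t)+4t/3$ is a submartingale under every policy. An imitation of $x\in U$ is in $F$ before its last action, so $w_n(s)\le\frac43(H(s,x)-1)$. The limit $w$ obeys the same bound, and it is a fixed point by continuity.

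Lemma 4.5 applies to $-w$ in the same way and gives $e_x\,\mathrm{osc}_x\,w\le1/3$. The pair chosen at $s\notin F$ therefore has
$$P_xw\le B_xw+\tfrac13=w(s)-\tfrac23.$$
Since $w\ge0$, the expected time to reach $F$ is at most $\frac32w(s)$. ∎

**Lemma 4.7** *(Nearest Neighbor, after [10]) Suppose every sublist of $x_1,\dots,x_n$ has a tour of length at most $L$. If $t_i\le\kappa(x_i,x_j)$ whenever $i<j$, then $\sum_{i<n}t_i\le L\ln n$.*

**Proof.** Let $t_{(k)}$ be the $k$th largest of $t_1,\dots,t_{n-1}$. Take the entries with the $k$ largest values, together with $x_n$. Any two of them are at distance at least $t_{(k)}$, so $(k+1)t_{(k)}\le L$. Now sum over $k$. ∎

**Lemma 4.8** *(Tour Lengths)*

*(a) An admissible list has at most $mN$ entries. If $\kappa(x,x')\le\lambda$ whenever $x'$ is close to $x$ or can follow $x$, then $W\le8\lambda mN$.*

*(b) In a finite MDP with single-pair blocks, a list containing each $x$ at most $k_x\ge1$ times has a tour of length $O(\sum_x(k_x\rho_x+\Gamma\tau_x))$.*

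**Proof.** A connected graph of weight $L$ whose vertices include the list gives a tour of length at most $2L$, by doubling a spanning tree and taking shortcuts.

(a) The count follows Lemma 4.5 of [7]. Place each entry in the first of $m$ bins that contains nothing close to it. Such a bin exists, and each bin receives at most $N$ entries.

Next choose a maximal set of *centers*, no two of them close, and assign each block to a center close to it. Join two centers if a pair assigned to one can follow a pair assigned to the other. These edges have length at most $3\lambda$, and the graph is connected by the Communication Assumption. Take a spanning tree and attach each entry of the list to its center. The total weight is at most $3\lambda N+\lambda mN$.

(b) Pairs at the same state have $\kappa(x,x')=\rho_x+\rho_{x'}$. At each state, take $k_x$ copies of each pair $x$ and join them all in a path. These paths weigh at most $2\sum_xk_x\rho_x$.

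To connect the states, choose a pair $z_y$ at each state $y$, and take a directed spanning tree of possible transitions. If $y_1,\dots,y_k$ are the states entered through $x$ in this tree, add the path $x,z_{y_1},\dots,z_{y_k}$. Its first edge has length at most $\tau_x+\rho_x+\rho_{z_{y_1}}$. Each later edge $zz'$ has length at most $2\tau_x+\rho_z+\rho_{z'}$. The added weight is at most $\sum_x(3\rho_x+2\Gamma\tau_x)$. ∎

Write $W_1=O(\sum_x(\rho_x+\Gamma\tau_x))$ for the bound in (b) when every $k_x=1$. Applying it to lists of at most two pairs shows that $D=O(W_1)$.

**Lemma 4.9** *(Euler Tour) Suppose each $\hat P_x$ is supported in $Y_x$ with $\|\hat P_x-P_x\|_1\le e(x)$, and Go satisfies Lemma 4.6. Then Step 2 of Play($\mu,\hat P,k$) executes each $x$ exactly $q(x)$ times. The expected number of actions spent inside Go is at most*
$$4k\sum_x\mu(x)\tau_xe(x)+\sum_x\tau_x\big(16\sqrt{\Gamma q(x)}+10\Gamma\big)+2D+2W_1\ln S.$$

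**Proof.** Each execution in Step 2 discards one card, which gives the first claim.

*Travel in Step 1.* Call the decks *balanced* if, for every state $y$, the number of cards naming $y$ equals the number of cards held by pairs at $y$. They are balanced initially.

Suppose Step 2 starts at $s$ with balanced decks. After each discard, and its repair if there is one, the agent is at the state named on the card. If this is $y\ne s$, then during the current run it has arrived at $y$ once more than it has played from $y$. So $y$ still holds a card. Step 2 can therefore end only at $s$, with the decks at $s$ empty and the rest balanced.

Let $s_1,s_2,\dots$ be the successive starting states, which are distinct, and let $x_i$ be any pair at $s_i$. For $j>i$, the state $s_j$ is among the targets when the agent leaves $s_i$. By Lemma 4.6, that trip has conditional expected length at most $2J(x_i,x_j)$. Lemma 4.7 bounds the total by $2W_1\ln S$. The trip to $s_1$ costs at most $2D$.

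*Repairs.* Fix $x$ with $q=q(x)>0$, and put $p(y)=q(x,y)/q$. The $q$ outcomes observed in Step 2 are independent with law $P_x$. Let $z(y)\ge0$ be the maximum, over intervals $I$ of these executions, of the number of outcomes $y$ in $I$ minus $p(y)|I|$.

When $n$ cards remain, call the number of remaining cards $y$ minus $np(y)$ the *surplus* of $y$. It starts at $0$, and it is at least $-1$ just after $y$ serves as a substitute. At other times a card $y$ is discarded only when $y$ is observed. So the surplus never falls below $-1-z(y)$.

In particular, $np(y)\le1+z(y)$ at the first moment when no card $y$ remains. After that, $y$ is observed at most $np(y)+z(y)\le1+2z(y)$ times. Hence $x$ causes at most $\Gamma+2\sum_yz(y)$ repairs.

Doob's $L^2$ inequality gives
$$\mathbb E\,z(y)\le q\,|P_x(y)-p(y)|+4\sqrt{qP_x(y)}.$$
Rounding changes each flow by at most one, so $q\|P_x-p\|_1\le k\mu(x)e(x)+\Gamma+1$. The expected number of repairs is therefore at most
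$$2k\mu(x)e(x)+8\sqrt{\Gamma q}+5\Gamma.$$
Each repair joins two states of $Y_x$, so its conditional expected length is at most $2\tau_x$. ∎

We turn to the theorems.

**Proof of 4.1.** The recorded pairs $x_1,\dots,x_n$ form an admissible list, as does every sublist. So $n\le mN$. The first is executed immediately.

For $j>i$, the pair $x_j$ is still unknown just after $x_i$ is recorded. By Lemmas 4.4 and 4.6, the conditional expected number of further actions, up to and including $x_{i+1}$, is at most $2J(x_i,x_j)$. Lemma 4.7 bounds the sum of these conditional expectations by $2W\ln(mN)$ on almost every run. This proves the first claim.

Induction gives $\hat V_{n-1}\le\hat V_n\le\hat V_{n-1}+1$, and so
$$\big|\hat V_n(s)-\max_aB_{(s,a)}\hat V_n\big|\le1.$$
Lemma 4.5 with $\beta=1$ and $e_x=\alpha$ yields $\mathrm{osc}_x\,\hat V_n\le3\tau$ for every $n$. Thus for all $x$ and $n$,
$$\big|\hat r(x)+B_x\hat V_n-r(x)-P_x\hat V_n\big|\le\alpha+3\alpha\tau\le4\alpha\tau.$$
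Sum along a trajectory of $T$ steps. Every policy earns at most $\hat V_T(s)+4\alpha\tau T$ in expectation, and $\pi_T$ earns at least $\hat V_T(s)-4\alpha\tau T$. ∎

**Proof of 4.2.** If $K_0\ge2K$, the regret is at most $K\le\sqrt{KK_0}=60\sqrt{\Lambda vK}$. So assume $K_0<2K$. Every phase then has $K_j<8K$, the last phase takes at least $K$ actions, and every estimate uses at most $3K$ samples.

We use a standard fact about finite communicating MDPs [9]. There is a distribution $\mu^*$, stationary for $P$, with $\mu^*\cdot r=g^*$. There is also a function $h^*$ with
$$h^*(s)+g^*\ge r(x)+P_xh^*\qquad\text{for every }x=(s,a).\tag{1}$$
Since $h^*(s)\ge P_xh^*-1$, optional stopping bounds the range of $h^*$ by $D$. Lemma 4.5 gives $\mathrm{osc}_x\,h^*\le3\tau_x$.

*Accuracy.* Call the estimates from $n$ samples of a pair *accurate* if the transition error in $\ell_1$ and the reward error are both at most $\sqrt{\Lambda/n}$. An empirical law on $\Gamma$ points has $\ell_1$ error above $e$ with probability at most $2^\Gamma\exp(-ne^2/2)$ [16]. By this bound, Hoeffding's inequality and a union bound, all estimates with $n\le3K$ are accurate with probability at least $1-1/K$.

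Let $\sigma$ be the time at which an inaccurate estimate is first formed or the last phase ends, whichever comes first. The bounds below concern trips and phases begun before $\sigma$, conditionally on the past. They show in particular that $\mathbb E\sigma<\infty$. We always have $b(x)\le1/15$, so Lemma 4.6 applies throughout.

*Step 1.* Argue as in the proof of Theorem 4.1, using Lemma 4.8(b) with $k_x=m_x$. The expected length of Step 1 is $O(\Lambda\iota\sum_x\tau_x^2\rho_x)$.

*Planning in phase $j$.* Apply Lemma 4.6 to the backups $\hat P_x$, with any single state as the target. The fixed point $w$ is finite, so the target is reachable under $\hat P$ from every state. Hence $\hat P$ has a strictly positive stationary distribution, and the maximizer $\mu$ exists and is positive.

Lagrange multipliers give a function $u$ and a number $G$ such that
$$\tilde r(x)+\frac{\epsilon_j\tau_x^2}{v\,\mu(x)}+\hat P_xu-u(s)=G\qquad\text{for every }x=(s,a).\tag{2}$$
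Averaging under $\mu$ gives $G=\mu\cdot\tilde r+\epsilon_j\le2$. Since $\tilde r\ge-1$, we get $u(s)\ge\hat P_xu-3$. Lemma 4.5 with $\beta=3$ now gives $\mathrm{osc}_x\,u\le9\tau_x$, so $|\hat P_xu-P_xu|\le9b(x)$.

Accuracy also gives $r-6b\le\tilde r\le r-4b$. Averaging (2) under $\mu^*$, we obtain
$$(g^*-\mu\cdot\tilde r)+\frac{\epsilon_j}{v}\sum_x\frac{\tau_x^2\mu^*(x)}{\mu(x)}\le\epsilon_j+15\,\mu^*\cdot b.\tag{3}$$
The first term on the left is nonnegative. Indeed $|\hat P_xh^*-P_xh^*|\le3b(x)$, so averaging (1) under $\mu$ gives $\mu\cdot r\le g^*+3\mu\cdot b$.

We claim that $15\,\mu^*\cdot b\le\epsilon_j$ in every phase. This holds for $j=0$. If it holds in phase $j$, then (3) gives
$$g^*-\mu\cdot\tilde r\le2\epsilon_j,\qquad\sum_x\frac{\tau_x^2\mu^*(x)}{\mu(x)}\le2v.\tag{4}$$
The next phase uses at least $K_j\mu(x)/2$ samples of each $x$. By Jensen's inequality, its penalty $b'$ satisfies
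$$\mu^*\cdot b'\le\Big(\sum_x\mu^*(x)\frac{2\Lambda\tau_x^2}{K_j\mu(x)}\Big)^{1/2}\le2\sqrt{\frac{\Lambda v}{K_j}}=\frac{\epsilon_{j+1}}{15}.$$
This proves the claim, so (4) holds in every phase.

*Cost of phase $j$.* Charge $g^*-r_t\le1$ for each action. The executions in Step 2 of Play cost at most $K_j(g^*-\mu\cdot r)+SA$ in expectation. Add the bound of Lemma 4.9, and use $\tilde r\le r-4b$ and the Cauchy–Schwarz inequality. The phase costs at most
$$K_j(g^*-\mu\cdot\tilde r)+SA+16\sqrt{\Gamma v(K_j+SA)}+10\Gamma v+O(W_1\iota).$$
By (4) and $K_j\ge\Gamma v\ge SA$, this is $O(\sqrt{\Lambda vK_j}+W_1\iota)$. The $K_j$ grow geometrically and there are $O(\iota)$ phases. Together with Step 1, this bounds $\mathbb E\sum_{t\le\sigma}(g^*-r_t)$ as in the theorem.

*From $\sigma$ to $K$.* By (1), the process $\sum_{t\le n}(g^*-r_t)-h^*(s_{n+1})$ is a submartingale with bounded increments. So stopping at $\min(\sigma,K)$ instead of $\sigma$ raises the expected cost by at most $D=O(W_1)$. Finally, $\sigma<K$ only if some estimate is inaccurate, and that event adds at most $1$ to the regret. ∎

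**Proof of 4.3.** Place $\ell$ sites on a ring, with site $i$ at angle $\theta_i=2\pi i/\ell$. Each site holds a complete $A$-ary tree with $d$ levels of states, all with reward $(1+\cos\theta_i)/2$. Actions descend the tree. The $A^d$ pairs at the last level are *arms*, and each leads to the root of one of the two adjacent sites. The agent starts at a root.

All arms are fair, except for one hidden arm per site, chosen uniformly and independently. The hidden arm moves to the neighbor with the larger cosine with probability $1/2+\Delta$, with ties broken arbitrarily. Let $n=K/d$ be the number of moves between sites, and put
$$\Delta=c_0\sqrt{\ell A^d/n}$$
for a small constant $c_0$. Then $\Delta\ell\le c_0/\sqrt C$. A fair walk reaches a given site at distance at most two within $2\ell$ expected moves. Hence $\tau_x,\rho_x\le3\ell d$. Also $D=O(d\ell^2)$.

Let $i_t$ be the site before move $t$, and let $\delta_t\in\{0,\pm\Delta\}$ be the bias of that move toward $i_t+1$. For a function $\phi$ on the ring, put $\mathcal L\phi(i)=\frac12(\phi(i+1)+\phi(i-1))-\phi(i)$. Under any policy,
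$$\mathbb E\sum_t\mathcal L\phi(i_t)=\mathbb E\,\phi(i_{n+1})-\phi(i_1)-\mathbb E\sum_t\delta_t\big(\phi(i_t+1)-\phi(i_t-1)\big).\tag{5}$$

Let $Z_t$ indicate that move $t$ uses a hidden arm. Taking $\phi(i)=\cos\theta_i$ in (5) gives
$$\mathbb E\sum_t\cos\theta_{i_t}=2\Delta\cot(\pi/\ell)\,\mathbb E\sum_tZ_t|\sin\theta_{i_t}|+O(\ell^2).\tag{6}$$
Taking $\phi(i)=\cos2\theta_i$ gives $|\mathbb E\sum_t\cos2\theta_{i_t}|=O(\Delta\ell n+\ell^2)\le n/2$. So $\mathbb E\sum_t\sin^2\theta_{i_t}\ge n/4$. For the policy that always uses hidden arms, the expectation on the right of (6) is thus at least $n/4$.

We now show that a learner has $\mathbb E\sum_tZ_t\le n/8$, on average over the hidden arms. Let $n_i$ count the moves from site $i$. Take $\phi(i+j)=j(\ell-j)/\ell$ for $0\le j<\ell$. Then $\mathcal L\phi$ is the indicator of $i$ minus $1/\ell$, and (5) gives
$$\mathbb E\,n_i\le n/\ell+\ell/4+2\Delta n\le2n/\ell.$$
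The same bound holds for the remaining moves from $i$ after any history, so $\mathbb E\,n_i^2\le8n^2/\ell^2$. With $M=\lceil32n/\ell\rceil$,
$$\mathbb E(n_i-M)_+\le\frac{\mathbb E\,n_i^2}{4M}\le\frac n{16\ell}.$$

For the first $M$ moves from $i$ we use the standard bandit argument [1]. Fix the other sites, stop after the $M$th move from $i$, and compare with the MDP in which all arms at $i$ are fair. Each pull of the hidden arm contributes at most $4\Delta^2$ to the relative entropy. Apply Pinsker's inequality and average over the hidden arm. Its expected number of pulls is at most
$$M\Big(A^{-d}+\Delta\sqrt{2M/A^d}\Big)\le\frac n{16\ell},$$
for $c_0$ small and $C$ large. Adding the two bounds and summing over sites gives $n/8$.

By (6), for some choice of hidden arms the learner earns at least $d\Delta\cot(\pi/\ell)\,n/8-O(d\ell^2)$ less than the informed policy. By (1), that policy earns at most $Kg^*+D$. For large $C$ the terms of order $d\ell^2$ are negligible, so the regret is
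$$\Omega(d\Delta\ell n)=\Omega\big(\bar\tau\sqrt{SAK/d}\big).\qquad∎$$

## 5 Discussion

The horizon played two roles in metric-$E^3$: it priced the journey to each sample, and it amplified modeling error. Theorem 4.1 replaces the first by a share of one tour, and the second by the time to correct one outcome. Theorem 4.2 shows that the diameter can be avoided even while balancing exploration against exploitation. The lower bound $\sqrt{DSAK}$ of [6] is not contradicted, since in its examples a single random outcome takes time of order $D$ to correct. When $\tau$ is that large, the bounds of [18, 2] are better than ours.

The results have limits. We assume a communicating MDP, which [7] does not. Like [7], we set aside the cost of planning, but we ask for more: greedy actions for optimal values computed with trimmed means. The quantity $\tau_x$ is a worst case over outcomes, so it is large under unbounded noise or when blocks are much smaller than the noise.

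Tour-$E^3$ needs no knowledge of travel times, but Euler-$E^3$ needs bounds on the $\tau_x$. We leave open how far that knowledge can be dropped, whether the factor $\sqrt\Gamma$ is necessary, and whether the additive term can be reduced.
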